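\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cB}{\mathcal B}
\newcommand{\Tail}{\overline\Phi}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title{Default Waves and Quantized Collapse Rates\\ for a Reflected Free Boundary in Systemic Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the mean-field banking model of Guo and Yan, default losses are charged to the richest banks, and the survivors are reflected at a free boundary. We ask how this boundary vanishes when the mean initial reserve is smaller than the loss per default. For every such initial law with no atom at zero, the system collapses at a finite time $T$, and the collapse has an index $k\in\{0,1,\dots,\infty\}$. When $k$ is finite, defaults arrive in infinitely many waves, whose asymptotic shape and spacing we determine. The boundary at time $T-s$ then oscillates between $\sqrt{s\log(1/s)}$ and an explicit multiple of $\sqrt s\,(\log(1/s))^{(k+1)/(2k+1)}$. When $k=\infty$, it equals $\sqrt s\,(\log(1/s))^{1/2+o(1)}$. Every finite index occurs. Index zero, which has the widest oscillation, is stable under Wasserstein perturbations. It occurs for any initial law with compact support in $(0,\infty)$ once the loss per default is large enough. The proofs rest on a delay relation that emerges from the heat equation on a logarithmic scale.
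\end{abstract}

\section{Introduction}

\subsection{The problem and main results}

A banking system that covers its own default losses can run out of reserves while many of its members are still solvent. Guo and Yan~\cite{GY} showed that, in a well-capitalized mean-field system, the best policy is to charge the richest banks. We ask how a system with too little capital fails under the same rule. Losses are created at the bottom of the reserve distribution and paid at the top, so a payment needs time to cause further defaults. We find that this delay governs the collapse, even though the distance between top and bottom tends to zero.

In the model, reserves move as Brownian motions absorbed at zero, and each unit of defaulted mass costs the survivors $\alpha>0$. The cost is collected by reflection at a deterministic cutoff $\Lambda_t$. The equations for the density $\varrho$ of the survivors are
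\begin{equation}\label{eq:FBP}
\begin{gathered}
\partial_t\varrho=\tfrac12\partial_{xx}\varrho\quad(0<x<\Lambda_t),\qquad \varrho(t,0)=0,\\
\tfrac12\partial_x\varrho(t,\Lambda_t)=-\dot\Lambda_t\,\varrho(t,\Lambda_t),\qquad
\varrho(t,\Lambda_t)=\alpha\,\partial_x\varrho(t,0).
\end{gathered}
\end{equation}
We use the weak formulation of~\cite{GY}, recalled in Definition~\ref{def:flow}. Write $\mu_t$ for the law of the reserve, $m_t$ for its mean, and $q_t=\mu_t(\{0\})$. Since all losses are paid, $m_t=m_0-\alpha q_t$. The theory in~\cite{GY} assumes $m_0>\alpha$, which keeps $\Lambda$ away from zero. We study the dynamics in the opposite regime.

\begin{assumption}\label{ass}
The initial law $\mu_0\in\mathcal P_1([0,\infty))$ satisfies $\mu_0(\{0\})=0$ and $m_0<\alpha$.
\end{assumption}

The solution then exists up to a finite time $T$, at which the reserves are exhausted. The surviving fraction tends to
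\[
p:=1-m_0/\alpha>0 .
\]
For every such law we prove in Theorem~\ref{thm:lower} that, as $s\downarrow0$,
\begin{equation}\label{eq:lower}
\Lambda_{T-s}\sim\frac{m_{T-s}}p,\qquad
\liminf_{s\downarrow0}\frac{\Lambda_{T-s}}{\sqrt{s\log(1/s)}}=1 .
\end{equation}
One might expect the lower limit to be a limit. Our main results show that it need not be, and describe what happens instead.

\paragraph{Classification of the collapse.}
Every law satisfying Assumption~\ref{ass} has an \emph{index} $k\in\{0,1,\dots,\infty\}$ (Theorem~\ref{thm:class}). If $k$ is finite, there is a sequence $1<c_n\to\infty$ such that
\begin{equation}\label{eq:waves}
c_{n+1}\sim c_n(\log c_n)^{1/(2k+1)},\qquad
\Lambda_{T-s}\sim\sum_{n\ge1}\frac{\log c_n}{2c_{n+k}}\bigl(1-e^{-2c_n^2s}\bigr)\quad(s\downarrow0).
\end{equation}
By \eqref{eq:lower}, the same series describes the defaults that remain to occur before $T$. Its $n$th term is a wave of defaults whose intensity grows exponentially at rate $2c_n^2$. The waves produce the upper envelope
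\begin{equation}\label{eq:upper}
\limsup_{s\downarrow0}\frac{\Lambda_{T-s}}{\sqrt s\,\bigl(\frac12\log\frac1s\bigr)^{(k+1)/(2k+1)}}
=\max_{y>0}\frac{1-e^{-y}}{\sqrt{2y}}=0.451\ldots
\end{equation}
If $k=\infty$, then
\begin{equation}\label{eq:infinite}
\Lambda_{T-s}=\sqrt s\,(\log(1/s))^{1/2+o(1)} .
\end{equation}
Thus the logarithmic exponent of the upper envelope always belongs to
\[
\Bigl\{1,\ \tfrac23,\ \tfrac35,\ \tfrac47,\ \dots\Bigr\}\cup\Bigl\{\tfrac12\Bigr\}.
\]
The constants in \eqref{eq:lower} and \eqref{eq:upper} depend on neither $\alpha$ nor $\mu_0$.

\paragraph{Stability and realization.}
For each finite $k$, the laws of index at most $k$ form an open set in the Wasserstein distance $W_1$. In particular, index zero is stable. It holds for all large $\alpha$ if $\mu_0$ has compact support in $(0,\infty)$, or if $\mu_0([0,x])$ is comparable to a positive power of $x$ near zero (Theorem~\ref{thm:stable}). So even a population of identical banks collapses in waves when its reserves are small enough. Moreover, every finite index $k$ is attained by a law with at most $k+2$ atoms (Theorem~\ref{thm:all}). We do not know whether the index $\infty$ is attained.

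The main difficulty is that parabolic rescaling sends the free boundary to infinity and retains no information about it. We instead write the remaining reserve as a superposition of concave pulses emitted by the boundary. Only pulses emitted near the lower envelope matter, and each takes effect when the time to collapse has shrunk by a further factor of order $\log(1/s)$. In suitable coordinates, this becomes a relation with unit delay between the zeros and the local maxima of a Lipschitz function. The exponents come from the periodic solutions of that relation.

\paragraph{Organization of the paper.}
Section~\ref{sec:flow} constructs the solution up to collapse. Section~\ref{sec:pulses} derives the pulse representation and proves \eqref{eq:lower}. Section~\ref{sec:profiles} studies the delay relation and defines the index. Section~\ref{sec:waves} proves the classification, and Section~\ref{sec:occur} treats stability and realization. Section~\ref{sec:further} lists open questions.

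\subsection{Related literature}

\paragraph{Loss allocation and contagion.}
The closest work is~\cite{GY}, which introduces \eqref{eq:FBP} and proves optimality, well-posedness and smoothness for compactly supported laws with $m_0>\alpha$. We take from it the weak formulation and the contraction estimate in Proposition~\ref{prop:flow}. We know of no earlier description of the singularity for $m_0<\alpha$. When losses are spread over all survivors, one obtains the models of Hambly, Ledger and S{\o}jmark~\cite{HLS} and Nadtochiy and Shkolnikov~\cite{NS}; see also Delarue, Nadtochiy and Shkolnikov~\cite{DNS}. There a loss acts at once on the banks nearest to default, and the loss process can jump.

\paragraph{Extinction rates in the Stefan problem.}
Herrero and Vel\'azquez~\cite{HV} and Had\v zi\'c and Rapha\"el~\cite{HR} construct discrete families of radial melting rates, with undercooling allowed. Fioravanti, Ros-Oton and Torres-Latorre~\cite{FRT} estimate nonradial extinction rates. Kriventsov and Weiss~\cite{KW} determine the rate for all radial solutions of the classical problem. They represent the solution by a heat potential and subtract its value at the singular point, and Lemma~\ref{lem:rep} below starts in the same way. Their identity reduces to an ordinary differential equation and yields one asymptotic rate. Ours keeps a delay, and what is quantized is the amplitude of a persistent oscillation. Logioti, Niethammer, R\"oger and Vel\'azquez~\cite{LNRV} construct obstacle problems whose free boundary oscillates near the initial time, for specially chosen data. Here the oscillation is created by the dynamics, on an open set of data.

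\paragraph{Delay equations and topological shooting.}
Our limiting relation resembles the relay equation $\dot x(t)=-\operatorname{sign}x(t-1)$. That equation has a discrete family of sawtooth solutions, of which only the slowest is stable; see Fridman, Fridman and Shustin~\cite{FFS}. Counting oscillations per delay interval, as in Lemma~\ref{lem:count}, is an idea from that theory and from Mallet-Paret~\cite{MP}. Selecting exceptional singular solutions by a finite-dimensional topological argument is also classical; see Merle and Zaag~\cite{MZ}. Our degree argument uses the oscillation count and requires no linearization.

\section{The Cutoff Flow up to Collapse}\label{sec:flow}

Assumption~\ref{ass} is in force throughout. Dividing space by $\alpha$ and time by $\alpha^2$ reduces the problem to $\alpha=1$, and \eqref{eq:lower}--\eqref{eq:infinite} keep their form under this scaling. We therefore take $\alpha=1$, except in the statements of the theorems.

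Write $\cH=\partial_t-\frac12\partial_{xx}$ and $\ell(s)=\log(1/s)$. Let $\varphi$ and $\Tail$ be the standard Gaussian density and upper tail. Set $G(t,x)=t^{-1/2}\varphi(x/\sqrt t)$, with $G=0$ if $t\le0$ or $x=\infty$. The notation $f\asymp g$ means that $f/g$ lies between two positive constants.

\subsection{Weak solutions}

\begin{definition}[Cutoff flow]\label{def:flow}
A family $(\mu_t)_{0\le t<T}$ in $\mathcal P_1([0,\infty))$ is a \emph{cutoff flow} if:
\begin{enumerate}
\item its mean $m_t$ is positive, continuous and non-increasing, and $m_t=m_0-q_t$;
\item $D(t,x):=\int(y\wedge x)\,\mu_t(dy)$ is continuous, and $\cH D$ is a non-positive Radon measure on $(0,T)\times(0,\infty)$ carried by $\{D(t,x)=m_t\}$.
\end{enumerate}
Its free boundary is $\Lambda_t:=\sup\supp\mu_t\in(0,\infty]$. Thus $D(t,x)=m_t$ exactly when $x\ge\Lambda_t$.
\end{definition}

This is \cite[Definition~4.17]{GY}, written for $D$ in place of the augmented call function $m_0-D$. We use the maximum principle in the form of \cite[Lemma~4.13]{GY}: if $z$ is continuous on a closed rectangle, $z\le0$ on its parabolic boundary, and $\cH z$ is a Radon measure that is non-positive on $\{z>0\}$, then $z\le0$. Subtracting a small multiple of $x$ extends this to bounded functions on a half-strip.

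We also use standard facts about the obstacle problem with a prescribed obstacle~\cite{BL,Fr}. Let $\phi(x)=\int(y\wedge x)\,\mu_0(dy)$, and let $t\mapsto g_t$ be positive, continuous and non-increasing. There is a unique bounded continuous function $D[g]\le g$, equal to $\phi\wedge g_0$ at $t=0$ and to zero at $x=0$, such that $\cH D[g]$ is a non-positive measure carried by $\{D[g]=g\}$. It is the value of an optimal stopping problem for absorbed Brownian motion. Hence it is the limit of the scheme that alternates the absorbed heat flow with truncation at $g$. On time intervals where $g$ is smooth, $\cH D[g]=\dot g\,\one_{\{D[g]=g\}}$.

For a cutoff flow, define
\[
Q_t(h):=\int 2\Tail(x/\sqrt h)\,\mu_t(dx)=\int_0^\infty 2G(h,x)\,\mu_t([0,x])\,dx,\qquad Q_t(0):=q_t .
\]
This is the default mass at time $t+h$ if no losses are charged after time $t$.

\begin{proposition}[The maximal flow]\label{prop:flow}
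There is a unique maximal cutoff flow starting from $\mu_0$. Its lifetime $T$ is finite, $m$ is smooth on $(0,T)$, and $m_t\to0$ as $t\uparrow T$. For $0\le t\le t+h<T$,
\begin{equation}\label{eq:duhamel}
q_{t+h}=Q_t(h)+\int_t^{t+h}2G(t+h-r,\Lambda_r)\,dq_r .
\end{equation}
\end{proposition}

\begin{proof}
Fix $r\in(0,m_0)$, and let $\mathcal M$ be the set of continuous non-increasing maps $g:[0,\infty)\to[r,1]$. The approximating scheme shows that $D[g]$ is concave, non-decreasing and $1$-Lipschitz in $x$, and non-increasing in $t$. Since $D[g](t,x)\le x$, it solves the heat equation for $x<r$. By odd reflection, $\partial_xD[g](t,0)$ is smooth for $t>0$. It is non-increasing, and it tends to $1$ as $t\downarrow0$ by concavity and $\phi'(0+)=1$. Therefore
\[
(\Gamma g)_t:=\max\{r,\ m_0-1+\partial_xD[g](t,0)\}
\]
maps $\mathcal M$ into itself.

We argue as in \cite[Theorem~4.20]{GY}, with the norm $\|g\|=\sup_te^{-a^2t/2}|g_t|$. The maximum principle gives first $|D[g]-D[\tilde g]|(t,x)\le\sup_{[0,t]}|g-\tilde g|$, and then
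\[
|D[g]-D[\tilde g]|(t,x)\le\|g-\tilde g\|\,e^{a^2t/2}\,\frac{\sinh(ax)}{\sinh(ar)},\qquad 0\le x\le r .
\]
Thus $\Gamma$ has Lipschitz constant at most $a/\sinh(ar)$, which is less than $1$ for large $a$. Let $g$ be its fixed point. Comparison with the absorbed heat flow of $\phi\wedge g_t$ gives $D[g](t,\infty)=g_t$. Until $g$ reaches $r$, the function $D[g]$ therefore defines a cutoff flow with $m=g$. Conversely, every cutoff flow solves the fixed-point equation until its mean reaches $r$, and the contraction estimate holds on every initial time interval. Letting $r\downarrow0$ gives the unique maximal flow, with $m$ smooth at positive times.

The odd extension of $D$ solves $\cH D=-\dot q_t\operatorname{sign}(x)\one_{\{|x|\ge\Lambda_t\}}$ on the line. Differentiating Duhamel's formula at $x=0$, where $\partial_xD=1-q$, gives \eqref{eq:duhamel}. In particular $Q_0(t)\le q_t<m_0<1$. Since $Q_0(t)\to1$ as $t\to\infty$, the lifetime is finite and $m$ reaches every level $r\in(0,m_0)$.
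\end{proof}

\subsection{A lower bound on the remaining reserve}

From now on we measure time backward from $T$. For $0<s\le T$, put
\[
b(s):=\Lambda_{T-s},\qquad R(s):=\frac{m_{T-s}}p,\qquad M(s):=\frac{R(s)}{1+R(s)} .
\]
Set $R(0)=0$, and $R(s)=R(T)$ for $s>T$. The surviving mass at time $T-s$ is $p(1+R(s))$, so $M(s)$ is the mean reserve of a survivor. Hence $M\le b$, $M\le R$ and $M(T)=m_0$.

Letting $t+h\uparrow T$ in $q_{t+h}\ge Q_t(h)$ yields
\begin{equation}\label{eq:free}
\int_{(0,\infty)}2\Tail(x/\sqrt s)\,\mu_{T-s}(dx)\le pR(s).
\end{equation}
Since $\Tail$ is convex on $[0,\infty)$, Jensen's inequality gives $2\Tail(M(s)/\sqrt s)\le M(s)$. Consequently,
\begin{equation}\label{eq:Mlower}
s\le M(s)^2\quad\text{if }M(s)\le2\Tail(1),\qquad
M(s)^2\ge(1-o(1))\,s\ell(s)\quad\text{as }s\downarrow0 .
\end{equation}
The second bound follows from Gaussian tail asymptotics and is uniform over all flows. Fix an absolute constant $s_0\le e^{-50}$ such that $M(s)^2\ge s\ell(s)/2$ whenever $s\le T\wedge s_0$.

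\begin{lemma}[Continuous dependence]\label{lem:cont}
With the $W_1$ topology on initial laws, $T$ is continuous in $\mu_0$, and $R(s)$ is jointly continuous in $(\mu_0,s)$.
\end{lemma}

\begin{proof}
Let $\mu_0^j\to\mu_0$, and fix $r$ and $g\in\mathcal M$. By the maximum principle, $D^j[g]\to D[g]$ uniformly. Interior estimates give $\partial_xD^j[g](t,0)\to\partial_xD[g](t,0)$ for each $t$. These functions are monotone and their limit is continuous, so $\|\Gamma^jg-\Gamma g\|\to0$. The fixed points therefore converge. As $r$ is arbitrary, $\liminf T^j\ge T$ and $m^j\to m$ locally uniformly on $[0,T)$. The first bound in \eqref{eq:Mlower}, applied at a time close to $T$, gives $\limsup T^j\le T$. The claim for $R$ follows by monotonicity.
\end{proof}

\section{Pulses and the Lower Envelope}\label{sec:pulses}

\subsection{The pulse representation}

A \emph{source} is a pair $(\sigma,x)$ of one of two kinds. The \emph{boundary sources} are the pairs $(\sigma,b(\sigma))$ with $0<\sigma<T$ and $b(\sigma)<\infty$, weighted by $dR(\sigma)$. The \emph{initial sources} are the pairs $(T,x)$ with $\mu_0([0,x])>0$, weighted by $p^{-1}\mu_0([0,x])\,dx$. Let $\pi$ be the resulting measure, and let $\cB_S$ be the set of boundary sources with $\sigma\le S$. Define
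\[
d\nu:=2G(\sigma,x)\,d\pi,\qquad Y:=\frac{x^2}\sigma,\qquad \lambda:=\frac{Y-1}{2\sigma},\qquad
\Psi(s):=1-\frac{G(\sigma-s,x)}{G(\sigma,x)} .
\]
We call $\Psi$ the \emph{pulse} of the source. Note that $\Psi(0)=0$, $\Psi'(0)=\lambda$, and $\Psi=1$ on $[\sigma,\infty)$.

\begin{lemma}[Representation]\label{lem:rep}
For $0<S\le T$ and $0\le s\le S$,
\begin{equation}\label{eq:rep}
R(s)=F_S(s)+\int_{\cB_S}\Psi(s)\,d\nu,\qquad F_S(s):=\frac{Q_{T-S}(S)-Q_{T-S}(S-s)}p .
\end{equation}
The function $F_S$ is non-decreasing, and $F_S'\le1/(pS)$ on $[0,S/2]$. Moreover, $\nu(\cB_S)\le R(S)$, and $R(s)=\int\Psi(s)\,d\nu$, where the integral runs over all sources.
\end{lemma}

\begin{proof}
For $s>0$, equation \eqref{eq:duhamel} reads
\[
q_{T-s}=Q_{T-S}(S-s)+p\int_{\cB_S}2G(\sigma-s,x)\,d\pi .
\]
Let $s\downarrow0$. For small $\sigma$ we have $Y\ge1$, so $G(\sigma-s,x)$ increases to $G(\sigma,x)$. For the other sources $x$ is bounded below, and dominated convergence applies. Subtracting the two identities gives \eqref{eq:rep}. The bound on $F_S'$ follows from $z\varphi(z)\le1/4$, and the bound on $\nu(\cB_S)$ follows by taking $s=S$. Finally, the second formula for $Q_0$ shows that $F_T$ is the integral of $\Psi$ over the initial sources.
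\end{proof}

\begin{lemma}[Shape of a pulse]\label{lem:pulse}
If $Y\ge12$, then $\Psi$ is non-decreasing and concave, and
\[
\tfrac14\min\{1,\lambda s\}\le\Psi(s)\le\min\{1,\lambda s\},\qquad
\Psi(s)\ge\lambda s-(\lambda s)^2,\qquad \Psi(s)\ge1-2e^{-\lambda s/2}.
\]
As $Y\to\infty$, $\Psi(s)/(1-e^{-\lambda s})\to1$ uniformly in $s>0$.
\end{lemma}

\begin{proof}
For $s<\sigma$ and $w=s/(\sigma-s)$,
\[
\Psi'(s)=\lambda\Bigl(1+\frac{Yw}{Y-1}\Bigr)(1+w)^{3/2}e^{-Yw/2}.
\]
The logarithmic derivative in $w$ lies between $-Y/2$ and $3-Y/2\le-Y/4$. Also $Yw/2\ge\lambda s$, and $Yw/2\le2\lambda s$ when $\lambda s\le1$. Hence $\Psi'$ is non-increasing and
\[
\lambda(1-2\lambda s)\le\Psi'(s)\le\lambda e^{-\lambda s/2}.
\]
Integration gives the inequalities. As $Y\to\infty$, $\Psi'(y/\lambda)/\lambda\to e^{-y}$ locally uniformly in $y\ge0$. Together with the last inequality in the statement, this proves the convergence.
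\end{proof}

A source is \emph{regular} if $\sigma\le s_0$ and $Y\ge12$. A regular source is \emph{active} if $Y\le4\ell(\sigma)$, and \emph{silent} otherwise. Every active source has $\lambda\le2\ell(\sigma)/\sigma$. A silent source has $Y>200$ and $\sigma^{-3/2}\le e^{3Y/8}$, so
\begin{equation}\label{eq:silent}
2G(\sigma,x)\,\lambda=\sigma^{-3/2}(Y-1)\varphi(\sqrt Y)\le e^{-Y/10}.
\end{equation}

\begin{lemma}[Boundary sources]\label{lem:sources}
Let $S\le T\wedge s_0$ and $R(S)\le1$.
\begin{enumerate}
\item Every source in $\cB_S$ is regular and has $\lambda\ge\ell(\sigma)/(5\sigma)$. If it is active, then $R(\sigma)\le4\sqrt{\sigma\ell(\sigma)}$.
\item The active sources in $\cB_S$ have $\nu$-mass at most $4\sqrt{S\ell(S)}$. The silent ones contribute at most $s$ to $R(s)$.
\end{enumerate}
In particular, if $T\le s_0$ and $m_0\le1/2$, then
\begin{equation}\label{eq:Tbounds}
Q_0(T)\le m_0\le Q_0(T)+5\sqrt{T\ell(T)} .
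\end{equation}
\end{lemma}

\begin{proof}
The first item follows from $Y\ge\ell(\sigma)/2$ and $R\le2M\le2b$. For the mass bound, apply $\nu(\cB_\sigma)\le R(\sigma)$ at each active time $\sigma\le S$ and take the supremum. For the silent sources, use \eqref{eq:silent}, $\Psi(s)\le\lambda s$ and $\pi(\cB_S)\le1$. The last claim is \eqref{eq:rep} with $s=S=T$.
\end{proof}

\subsection{The cutoff and the mean reserve}

\begin{theorem}[Universal lower envelope]\label{thm:lower}
Under Assumption~\ref{ass}, both relations in \eqref{eq:lower} hold.
\end{theorem}

\begin{proof}
Set $C(s,x)=R(s)-D(T-s,x)/p$. This function is non-negative and non-increasing in $x$, and it vanishes exactly for $x\ge b(s)$. Fix $\eta\in(0,1)$ and write $\rho=R(s)$. By \eqref{eq:Mlower}, $\rho^2/s\to\infty$ as $s\downarrow0$.

\emph{Step 1: $R'(s)\ge1/\rho$ for small $s$.}
By \eqref{eq:rep}, near zero $R$ is the sum of a concave function and a function with bounded derivative. Since $R(\rho^2)\ge5\rho$,
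\[
R'(s)\ge\frac{R(\rho^2)-R(s)}{\rho^2-s}-O(1)\ge\frac4\rho-O(1).
\]

\emph{Step 2: $C(s,R(s))=o(R(s))$.}
Take $\sigma=\eta^2\rho^2>s$. By \eqref{eq:free},
\[
\mu_{T-\sigma}((0,\rho])\le\frac{pR(\sigma)}{2\Tail(1/\eta)}\longrightarrow0 .
\]
Thus $D(T-\sigma,x)\ge(1-\eta)p\,(x\wedge\rho)$ for small $s$. The absorbed heat flow of the right-hand side stays below $p\rho$, which is at most $m_t$ for $t\le T-s$. By the maximum principle it stays below $D$ up to that time. Therefore
\[
D(T-s,\rho)\ge(1-\eta)p\,(\rho-\sqrt\sigma)=(1-\eta)^2p\rho .
\]
As $\eta$ is arbitrary, the claim follows.

\emph{Step 3: $b\sim R$.}
Now choose $\sigma>s$ with $R(\sigma)=(1+\eta)\rho$, and put $x_0=(1+2\eta)\rho$. On the rectangle $s\le r\le\sigma$, $|x-x_0|\le\eta\rho$, Steps 1 and 2 give $R'(r)\ge1/(2\rho)$ and $C(r,x)=o(\rho)$. Let
\[
W(r,x)=\frac{R(r)-\rho}2+\frac{(x-x_0)^2}{4\rho}\ge0 .
\]
In backward time, $\cH=-\partial_r-\frac12\partial_{xx}$. On $\{C>0\}$ we have
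\[
\cH W=-\frac{R'}2-\frac1{4\rho}\ge-R'=\cH C .
\]
On the parabolic boundary, which consists of $r=\sigma$ and the lateral sides, $W\ge\eta^2\rho/4\ge C$ for small $s$. Hence $C(s,x_0)\le W(s,x_0)=0$, that is, $b(s)\le(1+2\eta)R(s)$. Together with $b\ge M\sim R$, this proves $b\sim R$.

\emph{Step 4: The lower limit.}
It is at least $1$ by \eqref{eq:Mlower}. If it were larger, there would be $\eta>0$ and a small $S<T$ with $Y\ge(1+\eta)\ell(\sigma)$ on $\cB_S$. After decreasing $S$, we would have $2G(\sigma,x)\lambda\le\sigma^{-1+\eta/3}$ on $\cB_S$. Since $\Psi'(s)\le\lambda\one_{\{\sigma>s\}}$, equation \eqref{eq:rep} would give
\[
R'(s)\le\frac1{pS}+\int_s^S\sigma^{-1+\eta/3}R'(\sigma)\,d\sigma,\qquad 0<s\le S/2 .
\]
By Gronwall's lemma $R'$ would be bounded near zero, contradicting \eqref{eq:Mlower}.
\end{proof}

\section{Logarithmic Profiles and the Collapse Index}\label{sec:profiles}

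\subsection{The limiting delay relation}

For $s\le s_0$, introduce the clock $u(s)=\ell(s)/\log\ell(s)$, which increases to infinity as $s\downarrow0$. Denote its inverse by $s(u)$, and set
\[
Z(u):=\frac{1}{\log\ell(s)}\log\frac{R(s)^2}{s\ell(s)},\qquad s=s(u).
\]
Equivalently, $R(s)=\sqrt s\,\ell(s)^{(1+Z)/2}$. As $U\to\infty$, with $\ell=\ell(s(U))$,
\begin{equation}\label{eq:clock}
s(U+u)=s(U)\,\ell^{-u+o(1)},\qquad \ell(s(U+u))\sim\ell,
\end{equation}
locally uniformly in $u\in\mathbb R$. We will take limits of $Z$ along varying initial laws, using the following uniform bounds.

\begin{definition}[Tame flows]
A flow is \emph{$\beta$-tame from $U$} if $S:=s(U)\le T\wedge s_0$, $R(S)\le1$, and there are $c\in[0,\ell(S)/\sqrt S]$ and a measurable set $A$ of active sources such that
\[
\nu(A\cap\{\sigma\le r\})\le\beta\sqrt{r\ell(r)}\quad(r\le s_0),\qquad
\beta^{-1}N\le R\le\beta N\quad\text{on }(0,S],
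\]
where $N(s):=cs+\int_A\min\{1,\lambda s\}\,d\nu$.
\end{definition}

Such a flow is also $\beta$-tame from every $U'\ge U$.

\begin{lemma}[Criteria for tameness]\label{lem:tame}
\leavevmode
\begin{enumerate}
\item Every $\mu_0$ has a $W_1$-neighborhood whose flows are all $\beta$-tame from $U$, with common $\beta$ and $U$.
\item If $T\le s_0$, $m_0\le\min\{1/2,K\sqrt{T\ell(T)}\}$ and $\supp\mu_0\subset[\sqrt{12T},\infty)$, then the flow is $\beta$-tame from $u(T)$, with $\beta$ depending only on $K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $c=1$ in both cases, noting that $R(s)\ge s$. For the first claim, choose $S<T\wedge s_0$ with $R(S)<1$. These inequalities persist nearby by Lemma~\ref{lem:cont}. Let $A$ consist of the active sources in $\cB_S$, and apply Lemmas~\ref{lem:rep}--\ref{lem:sources} on $(0,S/2]$.

For the second claim, all sources are regular, and we let $A$ consist of all active ones. By \eqref{eq:silent}, the silent initial sources contribute at most $2s\int_0^\infty e^{-x^2/(10T)}dx\le s$ to $R(s)$. The mass bound follows from Lemma~\ref{lem:sources} for $r<T$. For $r\ge T$, it holds because the total mass of $\nu$ is $m_0/p$.
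\end{proof}

We call a function \emph{V-shaped} on a closed interval $I$ if it equals $a+|u-v|$ there, for some $a\in\mathbb R$ and $v\in I$. The point $v$ may be an endpoint.

\begin{definition}[Profiles]
A \emph{profile} is a $1$-Lipschitz function $\zeta:[0,\infty)\to[0,1]$ such that, for all $0\le a<a'$,
\begin{equation}\label{eq:delay}
\zeta\text{ has no zero in }(a,a')\quad\Longrightarrow\quad\zeta\text{ is V-shaped on }[a+1,a'+1].
\end{equation}
\end{definition}

The set of profiles is compact under locally uniform convergence. It is invariant under the shifts $\zeta\mapsto\zeta(U+\cdot)$, $U\ge0$.

\begin{proposition}[Compactness]\label{prop:compact}
Consider a sequence of flows that are $\beta$-tame from $U_j\to\infty$. A subsequence of $Z_j(U_j+\cdot)$ converges locally uniformly to a profile.
\end{proposition}

\begin{proof}
We suppress $j$. Replacing $R$ by $N$ changes $Z$ by $o(1)$ on $[U,\infty)$. Let $s\le s(U)$. The sources of $A$ with $\sigma\le s\ell(s)$ have mass at most $\beta\sqrt s\,\ell(s)$. For $i\ge0$, those with $2^i<\sigma/(s\ell(s))\le2^{i+1}$ have $\lambda s\le2^{1-i}$ and mass at most $\beta2^{(i+1)/2}\sqrt s\,\ell(s)$. Summing gives $N(s)=O(\sqrt s\,\ell(s))$. With \eqref{eq:Mlower}, this shows $-o(1)\le Z\le1+o(1)$.

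The function $N$ is non-decreasing and $N(s)/s$ is non-increasing. Hence $\log(N(s)^2/s)$ is $1$-Lipschitz in $\log s$. By \eqref{eq:clock} and the Arzel\`a--Ascoli theorem, a subsequence converges to a $1$-Lipschitz function $\zeta$ with values in $[0,1]$.

It suffices to check \eqref{eq:delay} when $a>0$ and $\zeta>0$ on $[a,a']$. By Lemma~\ref{lem:sources}, an active boundary source with $\sigma\le s(U)$ has $Z(u(\sigma))\le o(1)$. So, for large $j$, every source in $A$ has either $\sigma>s(U+a)$ or $\sigma<s(U+a')$. Let $s=s(U+u)$, with $u$ in a compact subset of $(a+1,a'+1)$. Our bounds on $\lambda$ and \eqref{eq:clock} give $\lambda s\le1$ for the first group and $\lambda s\ge1$ for the second. Thus $N(s)=c's+c''$ on this range, with $c',c''\ge0$. This is within a factor $2$ of $\max\{c's,c''\}$, so the limit $\zeta$ is V-shaped.
\end{proof}

\subsection{Dynamics of profiles}

For an integer $k\ge0$, set
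\[
H_k=\frac1{2k+1},\qquad h_k=\frac2{4k+5}\in(H_{k+1},H_k).
\]
A \emph{zigzag of height $H$} is a function of the form $\dist(u-a,2H\mathbb Z)$. We will repeatedly use one consequence of \eqref{eq:delay}. If $u\ge1$ and $\zeta(u)\ge h>0$, then $\zeta$ has no zero in $(u-h,u+h)$. It is therefore V-shaped on $[u+1-h,u+1+h]$, and its minimum point $v$ there satisfies
\begin{equation}\label{eq:ends}
\zeta(u+1-h)+\zeta(u+1+h)=2h+2\zeta(v).
\end{equation}

\begin{lemma}[Quantization]\label{lem:quant}
Suppose that a profile attains its supremum $H>0$ at $u=1$. Then $H=H_k$ for some integer $k\ge0$, and the profile is a zigzag of height $H$ on $[k+2,\infty)$.
\end{lemma}

\begin{proof}
If $u\ge1$ and $\zeta(u)=H$, then \eqref{eq:ends} forces $\zeta(u+1\pm H)=H$ and $\zeta(u+1)=0$. By induction, $\zeta$ is a zigzag of height $H$ on
\[
I_n=[1+n-nH,\ 1+n+nH],\qquad n\ge1,
\]
and takes the value $H$ at both endpoints. When $(2n+1)H>1$, the intervals $I_n$ and $I_{n+1}$ share an interval of positive length, so the two zigzags coincide. The right endpoints then differ by a multiple of $2H$. This says $1+H\in2H\mathbb Z$, or $H=H_k$. The intervals $I_n$ with $n\ge k+1$ overlap consecutively and cover $[k+2,\infty)$.
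\end{proof}

A \emph{broken line} is a continuous function with slopes $\pm1$ and locally finitely many turning points. We call the turning points \emph{peaks} and \emph{valleys}, and the maximal intervals of monotonicity \emph{runs}. For a profile that is a broken line, list the turning points from the first valley onward as
\[
0<V_1<P_1<V_2<P_2<\cdots .
\]
The list is infinite because runs have length at most $1$. Let $\cG_k$ be the set of such profiles with $P_{i+k}\ge V_i+1$ for all $i$. These sets are shift-invariant and increase with $k$.

\begin{lemma}[Counting peaks]\label{lem:count}
Let $\zeta$ be a profile that is a broken line on $[0,1]$. Then it is a broken line on $[0,\infty)$, and $\zeta(P-1)=0$ for every peak $P>1$. If $P_{k+1}>1$, then $\zeta\in\cG_k$. Every $\zeta\in\cG_k$ satisfies $\max_{[1,4]}\zeta\ge H_k$.
\end{lemma}

\begin{proof}
If $\zeta$ has finitely many zeros in $[0,n]$, then \eqref{eq:delay} divides $[1,n+1]$ into finitely many V-shaped pieces. The first claim follows by induction. If $\zeta(P-1)>0$, then $\zeta$ is V-shaped near $P$, so $P$ is not a peak. If $P_{k+1}>1$, then $P_{k+1}-1<P_{k+2}-1<\cdots$ are positive zeros, hence valleys. Thus $P_{k+i}-1\ge V_i$. Finally, some valley $V_i$ lies in $[1,3]$. For $\zeta\in\cG_k$, the interval $[V_i,V_i+1]$ is covered by $2k+1$ runs, and one of them meets it in length at least $H_k$.
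\end{proof}

The next lemma says that a single large excursion eventually removes all faster oscillations.

\begin{lemma}[Absorption]\label{lem:absorb}
For each $k$ there is $C_k\ge1$ such that every profile with $\zeta(1)\ge h_k$ satisfies $\zeta(C_k+\cdot)\in\cG_k$.
\end{lemma}

\begin{proof}
By \eqref{eq:ends}, a value at least $h_k$ at $u\ge1$ is followed by such a value at one of the points $u+1\pm h_k$. Hence $H:=\limsup_{u\to\infty}\zeta(u)\ge h_k$. Some limit of shifts of $\zeta$ attains its supremum $H$ at $1$. By Lemma~\ref{lem:quant}, $H=H_j$ with $j\le k$, and some shift $\tilde\zeta$ of $\zeta$ satisfies
\begin{equation}\label{eq:near}
|\tilde\zeta(u)-\dist(u,2H\mathbb Z)|<H/4,\qquad 0\le u\le4 .
\end{equation}

Let $\tilde\zeta$ be any profile satisfying \eqref{eq:near}. Its zeros in $[0,4]$ lie within $H/4$ of the lattice $2H\mathbb Z$. If $a\in[3,4]$ is a lattice point, then $a-1$ is at distance $H$ from the lattice. So $\tilde\zeta$ is V-shaped on $[a-H/2,a+H/2]$ and has at most one zero there. Put $U=4-H/2$. The lattice points within $H/4$ of $[U-1,U]$ are the $j$ points $3+H,3+3H,\dots,4-2H$. Hence $\tilde\zeta$ has at most $j$ zeros in $[U-1,U]$. It follows that $\tilde\zeta$ is a broken line on $[U,U+1]$, with at most $j$ peaks in $(U,U+1]$. Lemma~\ref{lem:count} gives $\tilde\zeta(U+\cdot)\in\cG_j\subset\cG_k$.

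Condition \eqref{eq:near} is open, and the profiles with $\zeta(1)\ge h_k$ form a compact set. A finite cover and the shift-invariance of $\cG_k$ give a common $C_k$.
\end{proof}

\subsection{The index and its persistence}

For a fixed flow, put $H=\limsup_{u\to\infty}Z(u)$. By Lemma~\ref{lem:tame} and Proposition~\ref{prop:compact}, $H\in[0,1]$, and some limit of shifts of $Z$ attains its supremum $H$ at $1$. Lemma~\ref{lem:quant} therefore justifies the following definition.

\begin{definition}[Collapse index]\label{def:index}
The \emph{index} of $\mu_0$ is $k$ if $\limsup_{u\to\infty}Z(u)=H_k$, and $\infty$ if this upper limit is zero.
\end{definition}

\begin{proposition}[Trapping]\label{prop:trap}
For every $\beta$ and every finite $k$ there is $U_*$ with the following property. Call $U\ge U_*$ a \emph{$k$-good time} for a flow if the flow is $\beta$-tame from $U$ and $Z(U+1)\ge h_k$.
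\begin{enumerate}
\item A flow with a $k$-good time has index at most $k$.
\item If a sequence of flows has $k$-good times $U_j$, and $U_j'-U_j\to\infty$, then every subsequential limit of $Z_j(U_j'+\cdot)$ belongs to $\cG_k$.
\end{enumerate}
\end{proposition}

\begin{proof}
We claim that, for large $U_*$, every good time $U$ is followed by another in $[U+C_k,U+C_k+3]$. Otherwise, Proposition~\ref{prop:compact} would give a profile with $\zeta(1)\ge h_k$ and $\zeta\le h_k$ on $[C_k+1,C_k+4]$. This contradicts Lemmas~\ref{lem:absorb} and~\ref{lem:count}, since $H_k>h_k$.

Iteration gives $\limsup Z\ge h_k>H_{k+1}$, which is the first assertion. For the second, iteration gives a good time in $[U_j'-2C_k-3,\,U_j'-C_k]$. Pass to a limit profile from these times and apply Lemma~\ref{lem:absorb}.
\end{proof}

\section{Asymptotics of the Default Waves}\label{sec:waves}

\begin{theorem}[Classification of the collapse]\label{thm:class}
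Let Assumption~\ref{ass} hold, and let $k$ be the index of $\mu_0$. If $k<\infty$, then \eqref{eq:waves} holds for some sequence $1<c_n\to\infty$, and \eqref{eq:upper} holds. If $k=\infty$, then \eqref{eq:infinite} holds.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:lower}, we may replace $\Lambda_{T-s}$ by $R(s)$. If $k=\infty$, then $Z(u)\to0$, which is \eqref{eq:infinite}. Assume $k<\infty$ and put $d=2H_k$, so that $(k+\frac12)d=1$.

\emph{Step 1: Convergence to zigzags.}
The flow has $k$-good times. By Proposition~\ref{prop:trap}, every limit of $Z(U+\cdot)$ as $U\to\infty$ lies in $\cG_k$. Such a limit is bounded by $H_k$, and attains this value in $[1,4]$ by Lemma~\ref{lem:count}. By Lemma~\ref{lem:quant}, it is a zigzag on $[k+5,\infty)$. Each limit is the shift by $k+5$ of another limit. Hence all limits are zigzags of height $H_k$.

Fix a large $u_0$, and let $u_{n+1}$ minimize $Z$ on $[u_n+d/2,u_n+3d/2]$. Then $Z(u_n)\to0$, and therefore
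\begin{equation}\label{eq:zigzag}
Z(u_n+\cdot)\to\dist(\cdot,d\mathbb Z)\quad\text{locally uniformly on }\mathbb R,\qquad u_{n+1}-u_n\to d .
\end{equation}
For $n\ge1$, write $s_n=s(u_n)$ and $\ell_n=\ell(s_n)$. Let $A_n$ be the set of active boundary sources with $u_{n-1}+u_n\le2u(\sigma)<u_n+u_{n+1}$. By Lemma~\ref{lem:sources} and \eqref{eq:zigzag}, uniformly on $A_n$,
\begin{equation}\label{eq:cluster}
u(\sigma)=u_n+o(1),\qquad \lambda=\ell_n^{1+o(1)}/s_n .
\end{equation}
Lemmas~\ref{lem:rep} and~\ref{lem:sources} also give
\begin{equation}\label{eq:sum}
R(s)=\sum_n\int_{A_n}\Psi(s)\,d\nu+O(s).
\end{equation}

\emph{Step 2: The reserve is asymptotically affine near each valley.}
For large $n$, define
\[
a_n=\sum_{i\ge n-k}\nu(A_i),\qquad c_n=\sum_{i<n-k}\int_{A_i}\lambda\,d\nu .
\]
Suppose $|u(s)-u_n|\le d/4$. By \eqref{eq:clock} and $(k+\frac12)d=1$, the sources in the first sum have $\lambda s\ge\ell_n^{d/4+o(1)}$. Those in the second have $\lambda s\le\ell_n^{-d/4+o(1)}$. Lemma~\ref{lem:pulse} gives
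\begin{equation}\label{eq:affine}
R(s)\sim a_n+c_ns\qquad\text{uniformly for }|u(s)-u_n|\le d/4 .
\end{equation}
In the coordinates $(u,Z)$, the two terms correspond to lines of slopes $1$ and $-1$. By \eqref{eq:zigzag}, both lines pass within $o(1)$ of $(u_n,0)$. Thus
\[
a_n=s_n^{1/2}\ell_n^{1/2+o(1)},\qquad c_n=s_n^{-1/2}\ell_n^{1/2+o(1)} .
\]
In particular, $\log c_n\sim\ell_n/2$, $a_{n+1}/a_n\to0$ and $c_n/c_{n+1}\to0$. Taking differences in the definitions yields
\begin{equation}\label{eq:masses}
\nu(A_n)\sim a_{n+k},\qquad\int_{A_n}\lambda\,d\nu\sim c_{n+k+1}.
\end{equation}

\emph{Step 3: Each cluster emits one exponential pulse.}
Let $A_n'$ be the part of $A_n$ where $Y\le\ell(\sigma)+\sqrt{\ell_n}$. On the remainder, $2G(\sigma,x)\le e^{-\sqrt{\ell_n}/2}$. We have $\pi(A_n)\le\sup_{A_n}R(\sigma)\le\sqrt{s_n}\,\ell_n$, whereas $\nu(A_n)=\sqrt{s_n}\,\ell_n^{O(1)}$. Hence
\begin{equation}\label{eq:rest}
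\nu(A_n\setminus A_n')\le\nu(A_n)/\ell_n\qquad\text{for large }n .
\end{equation}
In particular, $A_n'$ is not empty. On $A_n'$, \eqref{eq:Mlower} gives $Y\sim\ell_n$. Combining $b\sim R$ with \eqref{eq:affine}, we obtain, uniformly on $A_n'$,
\[
\ell_n\sim Y\sim a_nc_n\bigl(\theta^{1/2}+\theta^{-1/2}\bigr)^2,\qquad\theta:=c_n\sigma/a_n .
\]
On the other hand, \eqref{eq:Mlower} and \eqref{eq:affine} at $s=a_n/c_n$ give $4a_nc_n\ge(1-o(1))\ell_n$. These relations force $4a_nc_n\sim\ell_n$ and $\theta\to1$ uniformly on $A_n'$. Consequently,
\[
a_n\sim\frac{\log c_n}{2c_n},\qquad \lambda\sim\frac{\ell_nc_n}{2a_n}\sim2c_n^2\quad\text{on }A_n' .
\]
By \eqref{eq:cluster} and \eqref{eq:rest}, the remainder is negligible in the integrals of both $\lambda$ and $\Psi(s)$. Lemma~\ref{lem:pulse} and \eqref{eq:masses} now give
\begin{equation}\label{eq:onewave}
\int_{A_n}\Psi(s)\,d\nu\sim\frac{\log c_n}{2c_{n+k}}\bigl(1-e^{-2c_n^2s}\bigr)\quad\text{uniformly in }s>0,
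\qquad c_{n+k+1}\sim\frac{c_n^2\log c_n}{c_{n+k}} .
\end{equation}
Any fixed number of terms in \eqref{eq:sum} contributes $O(s)$. After discarding finitely many indices, we obtain the series in \eqref{eq:waves}.

\emph{Step 4: Solving the recursion.}
Set $x_n=\log(c_{n+1}/c_n)-(2k+1)^{-1}\log\log c_n$. Since $\log c_{n+1}\sim\log c_n$, the last relation in \eqref{eq:onewave} becomes
\[
e_n:=x_{n+k}+2\sum_{i=0}^{k-1}x_{n+i}\longrightarrow0 .
\]
The characteristic polynomial is $(z^{k+1}+z^k-2)/(z-1)$. It has no root in the closed unit disc: there the numerator vanishes only at $z=1$, where the polynomial equals $2k+1$. Its reciprocal is therefore a power series $\sum_i\gamma_iz^i$ with geometrically decaying coefficients. Moreover, $x_n=O(\log\ell_n)=O(\log n)$, because $u_n\sim dn$. Hence $x_n=\sum_{i\ge0}\gamma_ie_{n+i}\to0$. This completes the proof of \eqref{eq:waves}.

\emph{Step 5: The upper envelope.}
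For $s\in[s_{n+k+1},s_{n+k}]$, the clusters other than $A_n$ contribute at most
\[
c_{n+k}s+a_{n+k+1}\le\sqrt s\,\ell_n^{1/2+o(1)}
\]
to $R(s)$. With $y=2c_n^2s$, the contribution of $A_n$ is asymptotic to
\[
\sqrt s\,\frac{c_n\log c_n}{c_{n+k}}\cdot\frac{1-e^{-y}}{\sqrt{2y}}
\sim\sqrt s\,\bigl(\ell(s)/2\bigr)^{(k+1)/(2k+1)}\,\frac{1-e^{-y}}{\sqrt{2y}} .
\]
The range of $y$ exhausts $(0,\infty)$ as $n\to\infty$. This proves \eqref{eq:upper}.
\end{proof}

\section{Stability and Realization of the Indices}\label{sec:occur}

\subsection{Stability of index zero}

\begin{theorem}[Stability]\label{thm:stable}
\leavevmode
\begin{enumerate}
\item For fixed $\alpha$ and finite $k$, the laws of index at most $k$ form a $W_1$-open subset of the laws satisfying Assumption~\ref{ass}.
\item For each $K\ge1$ there is $\varepsilon_K>0$ such that every law supported in $[\varepsilon\alpha,K\varepsilon\alpha]$, with $0<\varepsilon\le\varepsilon_K$, has index zero.
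\item Let $\mu_0\in\mathcal P_1([0,\infty))$ satisfy $\mu_0([0,x])\asymp x^\theta$ as $x\downarrow0$, for some $\theta>0$. Then $\mu_0$ has index zero for all sufficiently large $\alpha$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Openness.}
If the index is at most $k$, then $Z(U+1)>h_k$ for arbitrarily large $U$. By Lemmas~\ref{lem:cont} and~\ref{lem:tame}, one such $U$ is a $k$-good time for all nearby laws. Apply Proposition~\ref{prop:trap}.

\emph{Support away from zero.}
Take any sequence of such laws with $\alpha=1$ and $\varepsilon\to0$. By \eqref{eq:Mlower}, $T\to0$ and $K\varepsilon\ge m_0\ge\sqrt{T\ell(T)/2}$. If $\varepsilon\ge10\sqrt{T\ell(T)}$, then $Q_0(T)\le T$, contradicting \eqref{eq:Tbounds}. So $\varepsilon\asymp\sqrt{T\ell(T)}$, and by Lemma~\ref{lem:tame} the flows are tame from $u(T)$ with a common $\beta$. All sources are regular and have $\lambda\ge\delta\ell(T)/T$, for some $\delta=\delta(K)>0$. Hence $R(T/\ell(T))\asymp m_0$, which gives $Z(u(T)+1)\to1$. Thus $u(T)$ is eventually a $0$-good time.

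\emph{Power behavior at zero.}
Rescale to $\alpha=1$, so that the initial reserves are multiplied by a factor $\varepsilon\to0$. The original law gives mass $O(x^\theta)$ to $[0,x]$. For a small fixed $\delta$ and all small $x$, it gives mass of order $x^\theta$ to $[\delta x,x]$. Hence, when $t/\varepsilon^2$ is small,
\[
Q_0(t)\asymp tQ_0'(t)\asymp(t/\varepsilon^2)^{\theta/2}.
\]
The first inequality in \eqref{eq:Tbounds} gives $T=O(\varepsilon^{2+2/\theta})$. The second then gives $Q_0(T)\asymp\varepsilon$, so $T\asymp\varepsilon^{2+2/\theta}$. Therefore $F_T(s)\asymp cs$ on $[0,T/2]$, with $c=\varepsilon/T$.

Define $S$ by $\ell(S)/\sqrt S=c$. Then $S<T/2$ for small $\varepsilon$. With this $c$, and with $A$ the set of active boundary sources, the flows are tame from $u(S)$ with a common $\beta$. Since $R(S)\ge F_T(S)\asymp\sqrt S\,\ell(S)$, every limit profile from $u(S)$ has $\zeta(0)=1$. It has no zero in $(0,1)$, so $\zeta(1)+\zeta(2)\ge1$ by \eqref{eq:delay}. As $h_0=2/5$, either $u(S)$ or $u(S)+1$ is a $0$-good time for small $\varepsilon$.
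\end{proof}

\subsection{Every finite index occurs}

Fix $k\ge1$. For a function $\zeta$ defined on $[0,1]$, define $\Xi(\zeta)\in\mathbb R^{2k}$ by
\[
\Xi(\zeta)_i=\zeta\Bigl(\frac i{2k}\Bigr)-\zeta\Bigl(\frac{i-1}{2k}\Bigr)-\frac1{4k},\qquad1\le i\le2k .
\]
A broken line with $\Xi(\zeta)=0$ has a turning point inside each of the $2k$ subintervals. Suppose that it has exactly $2k$ turning points in $(0,1)$ and starts upward. Then it rises on three quarters of each subinterval, and this determines it up to an additive constant. Denote by $\zeta^\circ$ the version with $\zeta^\circ(0)=0$. It is positive on $(0,1]$ and has $k$ peaks in $(0,1)$.

\begin{lemma}[An excluded pattern]\label{lem:exclude}
If $\zeta\in\cG_{k-1}$ and $U>0$, then $\Xi(\zeta(U+\cdot))\ne0$.
\end{lemma}

\begin{proof}
By the definition of $\cG_{k-1}$, the interval $[U,U+1)$ cannot contain $2k$ consecutive turning points beginning with a valley. Suppose $\Xi(\zeta(U+\cdot))=0$. Then $(U,U+1)$ contains exactly $2k$ turning points, and the first is a peak. So $\zeta(U+\cdot)=\zeta(U)+\zeta^\circ$ on $[0,1]$, and the last turning point is a valley. Let $P\ge U+1$ be the next peak. Then $\zeta>0$ on $(U,P]$, while $\zeta(P-1)=0$ by Lemma~\ref{lem:count}. Hence $P-1=U$, and $U$ is a valley. This contradicts the first sentence.
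\end{proof}

\begin{theorem}[Realization]\label{thm:all}
For every $\alpha>0$ and every integer $k\ge0$, there is a law with at most $k+2$ atoms that satisfies Assumption~\ref{ass} and has index $k$.
\end{theorem}

\begin{proof}
For $k=0$, apply Theorem~\ref{thm:stable} to a point mass. Let $k\ge1$. We construct a family of laws in which the excluded pattern appears at every late time.

\emph{Step 1: The family.}
Let $\Delta=\{w:0\le w_1\le\dots\le w_{2k}\le1\}$, and set $w_{2k+1}=1$. Let $\zeta^w$ be the broken line on $[0,\infty)$ that starts from zero with slope $1$ and reverses its slope at each of $w_1,\dots,w_{2k+1}$, counted with multiplicity. With $y_i=w_{2i+1}$,
\begin{equation}\label{eq:tents}
\zeta^w(u)=\max_{0\le i\le k}\bigl(\zeta^w(y_i)-|u-y_i|\bigr).
\end{equation}
Exactly one $w^\circ\in\Delta$ has $\zeta^{w^\circ}=\zeta^\circ$ on $[0,1]$, and it is an interior point. Fix a small closed ball $W$ around it on which $\Xi(\zeta^w)_i=\pm2(w_i-w_i^\circ)$ and $\zeta^w>0$ on $(0,1]$.

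Let $K\ge10$ be a constant depending only on $k$, chosen in Step 2. For small $\tau>0$, put $\ell=\ell(\tau)$, $\varepsilon=K\sqrt{\tau\ell}$ and $U_0=u(\tau)$. For $0\le i\le k$, define
\[
f_i=\frac{y_i-\zeta^w(y_i)}2,\qquad
\omega_i=\frac{\ell^{-f_i}}{\sum_j\ell^{-f_j}},\qquad
z_i=\sqrt{16+\ell^{y_i}/4},\qquad
\eta_i=\frac{\varepsilon\omega_i}{2\Tail(z_i)} .
\]
Here $f_i\ge f_0=0$, so $\omega_0\ge1/(k+1)$. Also $\eta_i\to0$ uniformly as $\tau\to0$, because $z_i^2\le16+\ell/4$. Consider the laws
\[
\mu_0^{w,X}=\sum_{i=0}^k\eta_i\,\delta_{z_i\sqrt\tau}+\Bigl(1-\sum_{i=0}^k\eta_i\Bigr)\delta_{X\varepsilon},
\qquad(w,X)\in\Delta\times[\tfrac12,2].
\]
They depend continuously on $(w,X)$. Uniformly as $\tau\to0$, they satisfy $m_0\sim X\varepsilon$ and $Q_0(\tau)\sim\varepsilon$. By \eqref{eq:Tbounds}, for small $\tau$,
\begin{equation}\label{eq:faces}
T<\tau\quad\text{if }X=\tfrac12,\qquad T>\tau\quad\text{if }X=2 .
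\end{equation}
Call $(w,X)$ \emph{tuned} if $T=\tau$. By Lemma~\ref{lem:tame}, tuned flows are tame from $U_0$ with a common $\beta$.

\emph{Step 2: Limits of tuned flows.}
Take tuned parameters with $\tau\to0$ whose first components converge to some $w\in\Delta$. Suppose that $Z(U_0+\cdot)$ converges to a profile $\zeta$. We claim:
\begin{enumerate}
\item[(a)] $\zeta\in\cG_k$, and $\zeta\in\cG_{k-1}$ if $w\in\partial\Delta$;
\item[(b)] if $w\in W$, then $\zeta=\zeta^w$ on $[0,1]$;
\item[(c)] if $\Xi(\zeta)=0$, then $w=w^\circ$.
\end{enumerate}

For $z\ge4$ we have $z\le\varphi(z)/\Tail(z)\le2z$. Hence $1-\Tail(z/\sqrt{1-\theta})/\Tail(z)\asymp\min\{1,z^2\theta\}$ for $0<\theta<1$. The sources due to the atom at $X\varepsilon$ are silent. Writing $A$ for the set of active boundary sources, we obtain
\begin{equation}\label{eq:family}
R(s)\asymp\varepsilon\sum_{i=0}^k\omega_i\min\{1,\ell^{y_i}s/\tau\}+\int_A\min\{1,\lambda s\}\,d\nu,\qquad 0<s\le\tau,
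\end{equation}
with absolute constants. For $s\ge\tau\ell^{-y_0}$, the term $i=0$ is at least $K\sqrt{\tau\ell}/(k+1)$. Fix $K$ so large that this forces $R(s)>4\sqrt{\tau\ell}$. By Lemma~\ref{lem:sources}, every source in $A$ then has $\sigma\le\tau\ell^{-y_0}$ and $\lambda\ge\ell^{1+y_0}/(5\tau)$. So the integral in \eqref{eq:family} is comparable to $\nu(A)$ for $s\ge\tau\ell^{-1-y_0}$.

Along a subsequence, $\log(\tau\ell/\nu(A)^2)/\log\ell$ converges to some $B$, and $B\in[0,\infty]$ by Lemma~\ref{lem:sources}. Substitute $s=\tau\ell^{-u}$ in \eqref{eq:family} and use \eqref{eq:tents}. This gives
\begin{equation}\label{eq:initial}
\zeta(u)=\max\{\zeta^w(u),\,u-B\},\qquad0\le u\le1+w_1 .
\end{equation}

Thus $\zeta$ is a broken line with $\zeta(0)=0$, and its first peak precedes $V_1$. Its peaks in $(0,1+w_1)$ are peaks of $\zeta^w$, so its peaks in $(0,1]$ are among $y_0,\dots,y_k$. Hence $P_{k+1}>1$. If $w\in\partial\Delta$, there are at most $k$ peaks in $(0,1]$. Indeed, either $y_0=w_1=0$, or $w_1>0$ and two consecutive reversals of $\zeta^w$ cancel. Then $P_k>1$, and Lemma~\ref{lem:count} proves (a).

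Suppose next that $w_1>0$ and $\zeta>0$ on $(0,1]$. By Lemma~\ref{lem:sources}, every source in $A$ eventually has $\sigma<s(U_0+1)$. The mass bound in that lemma gives $B\ge1$, so $\zeta=\zeta^w$ on $[0,1]$. This proves (b).

Finally, $\zeta$ starts upward and has at most $k$ peaks in $(0,1)$, hence at most $2k$ turning points there. If $\Xi(\zeta)=0$, then $\zeta=\zeta^\circ$ on $[0,1]$. Its $k$ peaks must be $y_0,\dots,y_{k-1}$, so $w_1>0$. The preceding paragraph gives $\zeta^w=\zeta^\circ$ on $[0,1]$, which is (c).

\emph{Step 3: A degree that persists.}
For $U\ge U_0$, define
\[
\Theta_U(w,X)=\bigl(\Xi(Z(U+\cdot)),\ T-\tau\bigr)\in\mathbb R^{2k+1}.
\]
It is continuous in $(U,w,X)$ by Lemma~\ref{lem:cont}. We claim that, for small $\tau$, no $\Theta_U$ vanishes on the boundary of $\Delta\times[\frac12,2]$.

Otherwise, by \eqref{eq:faces}, there are tuned parameters with $\tau\to0$ and $w\in\partial\Delta$, and times $U\ge U_0$ with $\Xi(Z(U+\cdot))=0$. Pass to a limit $\zeta$ as in Step 2. By (a), $\zeta\in\cG_{k-1}$. Along a subsequence, $U-U_0$ has a limit in $[0,\infty]$. The limit $0$ contradicts (c), and a finite positive limit contradicts Lemma~\ref{lem:exclude}. Suppose the limit is infinite. Since $\max_{[1,4]}\zeta>h_{k-1}$, the flows eventually have $(k-1)$-good times in $[U_0,U_0+3]$. By Proposition~\ref{prop:trap}, limits of $Z(U-1+\cdot)$ belong to $\cG_{k-1}$. This again contradicts Lemma~\ref{lem:exclude}.

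The Brouwer degree of $\Theta_U$ at zero is therefore independent of $U$. We compute it at $U_0$, for small $\tau$. By (c), all zeros lie in the interior of $W\times[\frac12,2]$. By (b), at tuned points with $w\in\partial W$, the first component of $\Theta_{U_0}$ is uniformly close to $\Xi(\zeta^w)\ne0$. We may thus deform the first component linearly to $\Xi(\zeta^w)$. By \eqref{eq:faces}, we may then deform the second linearly to $X-1$. Neither deformation has a zero on the boundary of $W\times[\frac12,2]$. The final map is an invertible affine map vanishing at $(w^\circ,1)$, so the degree is $\pm1$.

\emph{Step 4: Conclusion.}
By (a) and Lemma~\ref{lem:count}, for small $\tau$ every tuned flow has a $k$-good time, and hence index at most $k$. Fix such a $\tau$ for which Step 3 also applies. For each $U\ge U_0$, choose a zero of $\Theta_U$. Along a sequence $U_j\to\infty$, these zeros converge to a point $(w,X)$. This point is tuned by Lemma~\ref{lem:cont}, so $\mu_0^{w,X}$ has index at most $k$.

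Suppose its index were at most $k-1$. As in the proof of Theorem~\ref{thm:stable}, one fixed time would be $(k-1)$-good for all nearby laws. By Proposition~\ref{prop:trap}, a subsequence of $Z_j(U_j-1+\cdot)$ would converge to some $\zeta\in\cG_{k-1}$ with $\Xi(\zeta(1+\cdot))=0$. Lemma~\ref{lem:exclude} rules this out. The index is therefore exactly $k$.
\end{proof}

\section{Further Directions}\label{sec:further}

Our arguments leave two questions about the index open.

\paragraph{Infinite index.}
The laws in Theorem~\ref{thm:all} are built at a scale $\tau$ that depends on $k$, so the construction gives no limiting law as $k\to\infty$. It remains to decide whether the index $\infty$ occurs. By Theorem~\ref{thm:class}, only such a law could have the single rate $\Lambda_{T-s}\sim\sqrt{s\log(1/s)}$.

\paragraph{Genericity.}
The recursion in Step 4 of the proof of Theorem~\ref{thm:class} has $k$ expanding modes, and the construction of index $k$ adjusts $2k$ parameters at fixed collapse time. This suggests that positive indices are exceptional. We conjecture that the open set of laws of index zero is dense among the laws satisfying Assumption~\ref{ass}.

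\end{document}
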